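# Policy Gradient from One Episode with a Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos (2006) estimated the policy gradient of an unknown deterministic continuous-time system from one trajectory, using the full state, the reward gradient and an excitation hypothesis. We show that one trajectory can suffice when the state is never seen.

The plant is a $\mathcal C^\infty$, nonlinear, time-varying differential equation with finitely many actions. At each of $N$ steps, the agent reads a noisy reward and, exactly, any sensor that its policy uses. We assume that the linearization along the trajectory satisfies the classical controllability and observability rank conditions, which hold on an open dense set of plants, or that the plant is real-analytic. One integer tuning parameter must be large enough for the plant.

For every $\eta>0$, one episode with a vanishing perturbation of the policy then gives the gradient, and all derivatives up to any fixed order, with error $N^{-1/2+\eta}$. The exponent $1/2$ is optimal even if the state is observed. Without any perturbation, the gradient error is $(\sigma+N^{-1/2})N^{\eta}$, where $\sigma$ is the reward noise level. For linear plants with constant action probabilities and a running reward, the rank conditions are necessary and sufficient for consistent estimation throughout a neighborhood of the plant. All upper bounds are asymptotic in $N$.

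**Keywords:** policy gradient, continuous time, partial observation, single trajectory, Chen–Fliess series, minimax rate

## 1. Introduction and Statement of the Problem

A plant with state $x_t\in\mathbb R^d$ is driven over the time interval $[0,1]$ by actions in $U=\{0,\dots,q\}$:

$$\frac{dx_t}{dt}=f(t,x_t,u_t).\tag{1}$$

It produces a reward $r(t,x)$ and a sensor reading $o(t,x)$. The sensor may have fewer coordinates than the state, or none. A policy assigns probabilities $\pi_\alpha(u|t,o)>0$ and depends on a parameter $\alpha$ in an open subset of $\mathbb R^m$. Let $x_t^\alpha$ be the trajectory from $x_0$ of the averaged field

$$f_\alpha(t,x)=\sum_u\pi_\alpha(u|t,o(t,x))f(t,x,u).$$

The **performance measure** is

$$V(\alpha)=\int_{[0,1]} r(t,x_t^\alpha)\,\mu(dt),\tag{2}$$

where $\mu$ is a known probability measure. This covers running and terminal rewards. Throughout, $f,r,o,\pi$ are $\mathcal C^\infty$, and the trajectories from $x_0$ under all time-varying mixtures of actions stay in a bounded set.

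**The data.** The agent runs one episode on the grid $t_k=k/N$, with state process $X$. At time $t_k$ it reads

$$Y_k=\big(r(t_k,X_{t_k})+\sigma\zeta_k,\ o(t_k,X_{t_k})\big)$$

and draws an action $u_k$, which is held until $t_{k+1}$. The $\zeta_k$ are i.i.d., independent of the agent's randomization, and satisfy $\mathbb E e^{s\zeta_k}\le e^{s^2/2}$ for all $s$. The level $\sigma\in[0,1]$ may depend on $N$. The reward is read at every step, even when $\mu$ weights only the last time. The agent knows its policy. It does not know $f,r,o,x_0,d$ or $\sigma$.

Likelihood ratio estimates need only these data (Williams, 1992; Baxter and Bartlett, 2001), but their variance can grow linearly with $N$. Munos (2006) exhibited this failure and constructed a convergent estimate. His construction needs the state, the reward gradient, and a lower bound on local covariance matrices of the state. We ask whether convergence is possible with only the data that likelihood ratio methods use.

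**Assumption on the plant.** Along $x_t^\alpha$, let $\mathsf A=\nabla_xf_\alpha$ and $\mathsf C_0=\nabla_x(r,o)$. Let $\mathsf B_0$ have columns $f(\cdot,\cdot,i)-f(\cdot,\cdot,0)$ for $1\le i\le q$. Following Silverman and Meadows (1967), put

$$\mathsf B_{k+1}=\dot{\mathsf B}_k-\mathsf A\mathsf B_k,\qquad \mathsf C_{k+1}=\dot{\mathsf C}_k+\mathsf C_k\mathsf A.$$

**Definition 1** *The plant is* admissible *at $\alpha$ if one of the following holds.*

*(i) For some $\nu$ and all $t\in[0,1]$,*

$$\operatorname{rank}[\mathsf B_0,\dots,\mathsf B_{\nu-1}]=\operatorname{rank}[\mathsf C_0^\top,\dots,\mathsf C_{\nu-1}^\top]=d.\tag{3}$$

*(ii) The functions $f$, $r$, $o$ and $\pi_\alpha(u|t,o(t,x))$ are real-analytic in $(t,x)$ near the trajectory.*

Condition (3) is generic, even with two actions and no sensor.

**Proposition 2** *Fix $d$, $x_0$, the policy and $\alpha$. The plants satisfying (3) with $\nu=d+1$ form an open dense set in the $\mathcal C^\infty$ topology.*

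For admissible plants we obtain error $N^{-1/2+\eta}$ with a small probing signal (Theorem 5), and error $(\sigma+N^{-1/2})N^\eta$ without one (Theorem 6). No stability, mixing or stationarity is assumed.

**Why can one episode suffice?** Consider a scalar plant $\dot x=b(t)v(t)$ with reward $y_0(t)+c(t)x$, where $b$ and $c$ never vanish. The effect of the input at time $s$ on the reward at time $t$ is $K(t,s)=c(t)b(s)$. A long-range effect cannot be read off one episode directly, because it looks like a change in the unknown baseline $y_0$. A fast input does reveal $K$ and its derivatives on the diagonal $s=t$. These determine the rest:

$$K(t,s)=K(s,s)\exp\int_s^t\frac{\partial_1K(\tau,\tau)}{K(\tau,\tau)}\,d\tau .$$

Our algorithm carries this idea to nonlinear plants. It measures short-range responses, treats them as a substitute state, and learns their dynamics. Probing displaces the plant by much more than the error we aim for, so the learned dynamics must also be accurate on trajectories that were never run. Lemma 11 provides that accuracy.

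**Earlier work.** Johari et al. (2025) estimate a truncated policy gradient from the rewards of one nonstationary trajectory, and control the truncation by a mixing assumption. Sjöberg et al. (2003) and Pfrommer et al. (2023) obtain gradients for unknown nonlinear plants from repeated experiments. Continuous-time actor–critic methods use observed states (Jia and Zhou, 2022; Hernandez et al., 2026). For analytic systems with exact continuous observation, universal inputs give identifiability from one experiment (Sussmann, 1979; Sontag and Wang, 2008). Those results are qualitative and rely on analyticity.

Several of our tools are classical. The expansions are those of Lesiak and Krener (1978) and Fliess (1981). Recovering a linear system from derivatives of its impulse response belongs to realization theory (Silverman, 1971). Using observable responses as a state appears in Hermann and Krener (1977) and Littman et al. (2001). The contribution here is their quantitative use in one noisy episode of a smooth plant, together with the lower bounds.

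**Outline of the paper.** Section 2 builds a simulator from one record and states a general approximation result. Section 3 derives the gradient estimates, and Section 4 gives lower bounds. The longer proofs are in the appendices.

## 2. A Simulator Built from One Record

Constants $C$ and $O(\cdot)$ may depend on the plant, the policy and the tuning parameters $J,n,\eta$ below, but not on $N$ or $\sigma$. All $\mathcal C^k$ norms are taken over $[0,1]$ times a fixed large ball.

### 2.1 Expansions along the Trajectory

Cut off $f$ outside a large ball, which changes no trajectory, and let $\varphi_t$ be the flow of $f_\alpha$ from time 0. For the analysis we use coordinates $\xi$ defined by $x=\varphi_t(x_0+\xi)$. If each action $i\ge1$ has weight $\pi_\alpha(i|t,o)+v_i(t)$, the plant becomes

$$\dot\xi_t=\sum_{i=1}^qv_i(t)\,b_i(t,\xi_t),\qquad \xi_0=0,\qquad (r,o)=c(t,\xi_t),\tag{4}$$

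with smooth $b_i$ and $c$. In case (ii), these are analytic near $[0,1]\times\{0\}$. With $\Phi(t)=\nabla\varphi_t(x_0)$ and $b=[b_1,\dots,b_q]$, differentiation gives

$$\partial_t^kb(t,0)=\Phi^{-1}\mathsf B_k,\qquad \partial_t^k\nabla_\xi c(t,0)=\mathsf C_k\Phi.\tag{5}$$

Let $L_0=\partial_t$ and $L_i=L_i(t)=b_i(t,\cdot)\cdot\nabla_\xi$. For a smooth function $\rho(t,\xi)$ and $\mathbf i\in\{1,\dots,q\}^j$, define the kernel

$$K^\rho_{\mathbf i}(t,s_1,\dots,s_j;\xi)=\big[L_{i_j}(s_j)\cdots L_{i_1}(s_1)\rho(t,\cdot)\big](\xi).$$

The Volterra terms are $S_0\rho(a,t)=\rho(t,\xi_a)$ and

$$S_j\rho(a,t)=\sum_{\mathbf i}\int_a^t\!\int_a^{s_1}\!\!\cdots\!\int_a^{s_{j-1}}K^\rho_{\mathbf i}(t,s;\xi_a)\prod_{l=1}^jv_{i_l}(s_l)\,ds_j\cdots ds_1 .$$

Integrals are oriented, so $t<a$ is allowed. For a solution of the differential equation in (4), repeated use of the fundamental theorem of calculus gives

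$$\rho(t,\xi_t)=\sum_{j=0}^JS_j\rho(a,t)+O\big(\|v\|_\infty^{J+1}\|\rho\|_{\mathcal C^{J+1}}\big).\tag{6}$$

For a word $\omega=\omega_1\cdots\omega_l$ over $U$, write $|\omega|=l$, let $j(\omega)$ count its nonzero letters, and put $L_\omega=L_{\omega_l}\cdots L_{\omega_1}$. With $v_0=1$, define the iterated integrals

$$E_\emptyset=1,\qquad E_{i\omega}(a,t)=\int_a^tv_i(s)E_\omega(a,s)\,ds .$$

Words and kernels are linked through the gaps $g=(t-s_1,s_1-s_2,\dots,s_j-a)$. For $\omega=0^{k_0}i_10^{k_1}\cdots i_j0^{k_j}$,

$$\partial_g^kK^\rho_{\mathbf i}\big|_{g=0}=L_\omega\rho(a,\xi),\qquad \int_a^t\!\cdots\!\int_a^{s_{j-1}}\frac{g^k}{k!}\prod_l v_{i_l}(s_l)\,ds_j\cdots ds_1=E_\omega(a,t).\tag{7}$$

The first identity follows by differentiating in each gap in turn and then setting that gap to zero. The second is Cauchy's formula for repeated integration.

### 2.2 Least-Squares Construction

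Fix integers $n\ge J\ge1$, a number $\eta\in(0,1/4)$, and a scale $\varepsilon=\varepsilon_N\to0$. Set

$$h=1/\lceil N^{\eta/(4n+14)}\rceil,\qquad D=\lceil(4n+14)/\eta\rceil,\qquad M=\sqrt{\log N}.$$

Then $h^D\le1/N$. Let $\mathcal W_l$ be the set of words with $|\omega|\le l$ and $j(\omega)\le J$. Partition $[0,1]$ into *blocks* of length $h$. On an interval $I$ we use the Hilbert norm

$$\|y\|_I^2=\min_{y_*}\int_I\Big|\int_{\inf I}^ty(s)\,ds-y_*\Big|^2dt,$$

where $y_*$ ranges over constants. The inner integral averages out noise. This norm increases with $I$ and is at most the supremum norm. Rescaling a function from $[0,1]$ to an interval of length $\lambda$ multiplies it by $\lambda^{3/2}$.

Let $Y(t)=Y_k$ on $[t_k,t_{k+1})$. Given $Y$ and a known input $v$, the agent proceeds as follows.

1. **Short-range responses.** For each time $a$, with block $I$, let $\theta(a)$ minimize $\|Y-\sum_{\omega\in\mathcal W_D}\theta_\omega E_\omega(a,\cdot)\|_I$. Put $\theta_\omega=0$ when $j(\omega)>J$, and form
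$$\hat Z(a)=\big(\varepsilon^{j(\omega)}\theta_\omega(a)\big)_{\omega\in\mathcal W_n},\qquad \hat Z^i(a)=\big(\varepsilon^{j(\omega i)}\theta_{\omega i}(a)\big)_{\omega\in\mathcal W_n},\quad i\in U.$$

2. **Their dynamics.** On each block $I$, with left endpoint $t_I$, choose $\hat G_i$ to minimize $\|\hat G_i(\cdot,\hat Z(\cdot))-\hat Z^i\|_I$. The minimum is over polynomials $\hat G_i(t,z)$ of degree at most $D$ in $(t-t_I,z-\hat Z(t_I))$, with coefficients in $[-M,M]$.

3. **Simulation.** Write $(z^r,z^o)$ for the entry of $z$ indexed by the empty word. For a parameter $\beta$, solve
$$\dot z=\hat G_0(t,z)+\sum_{i=1}^q\frac{(\pi_\beta-\pi_\alpha)(i|t,z^o)}{\varepsilon}\,\hat G_i(t,z),\qquad z_0=\hat Z(0),\tag{8}$$
and return $\hat V(\beta)=\int z_t^r\,\mu(dt)$.

If the minimizer in step 1 is not unique, or (8) explodes, return 0.

### 2.3 A General Approximation Result

Suppose $\max(\varepsilon^{J+1},1/N)\le\delta\le N^{-1/3}$. Consider an input with $|v_i|\le1$ and a $C$-Lipschitz path $\xi$ starting at 0, which need not solve (4) exactly. We call $(v,\xi,Y)$ a **$\delta$-record** if four conditions hold.

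- **(A1) Expansion.** For all smooth $\rho$ and all $a,t$, formula (6) holds with remainder $O(\delta\|\rho\|_{\mathcal C^{J+1}})$.
- **(A2) Size.** We have $|\xi_t|\le C\varepsilon$. Moreover, either $|v_i|\le\varepsilon$, or $J=1$ and $\sup_t|\int_0^tv_i|\le C\varepsilon$.
- **(A3) Excitation.** For every block $I$, every $a\in I$ and all coefficients $\theta$,
$$\max_{\omega\in\mathcal W_D}\varepsilon^{j(\omega)}h^{|\omega|+3}|\theta_\omega|\le\Big\|\sum_{\omega\in\mathcal W_D}\theta_\omega E_\omega(a,\cdot)\Big\|_I .$$
- **(A4) Accuracy.** On every block, $\|Y-c(\cdot,\xi_\cdot)\|_I\le C\delta$.

Section 3 proves these conditions for our episodes.

**Theorem 3** *Let the plant be admissible and $J\ge1$. There is an integer $n_J\ge J$, which may be taken to be $\nu J$ under (3), such that for $n\ge n_J$ and large $N$, every $\delta$-record gives*

$$\sup_{|\beta-\alpha|\le\varepsilon}|\hat V(\beta)-V(\beta)|\le N^\eta\delta .$$

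## 3. Model-Free Estimation of the Gradient

### 3.1 Two Ways to Run the Episode

Put $\ell=\sqrt{(\log N)/N}$.

**Probing.** Choose distinct points $\tau_{i,l}\in(0,1)$ such that $(\tau_{i,l})_{l\ge1}$ is dense for each $1\le i\le q$. Define

$$w_i(\tau)=\sum_{l\ge1}2^{-l}\mathbf 1\{\tau\ge\tau_{i,l}\}.$$

Take $\varepsilon=N^{-1/(2J+2)}$, and let $v_i(t)=\varepsilon w_i((t-t_I)/h)$ on each block $I$. At step $k$, play action $i\ge1$ with probability $\pi_\alpha(i|t_k,o)+N\int_{t_k}^{t_{k+1}}v_i$. Action 0 gets the remaining mass, which is positive for large $N$.

**On-policy.** Draw every action from $\pi_\alpha$. Take $J=1$ and $\varepsilon=\ell$, and let $v_i(t)=\mathbf 1\{u_k=i\}-\pi_\alpha(i|t_k,o)$ on step $k$.

In both cases, let $\xi$ be the actual path $X$ in the coordinates of Section 2.1.

**Proposition 4** *For large $N$, with probability at least $1-N^{-2}$, the probing episode is a $\delta$-record with $\delta=\ell$. The same holds for the on-policy episode with $\delta=\ell^2+\sigma\ell$.*

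### 3.2 Convergence of the Estimates

Fix a finite subset of the unit ball of $\mathbb R^m$ on which interpolation by polynomials of degree at most $J$ is uniquely solvable. Interpolate $s\mapsto\hat V(\alpha+\varepsilon s)$ on this set. Estimate a derivative of $V$ of order $k\le J$ by $\varepsilon^{-k}$ times the corresponding derivative of the interpolant at 0.

**Theorem 5** *Let the plant be admissible, $\kappa\ge1$ an integer, and $\eta\in(0,1/2)$. With suitable tuning, one probing episode gives all partial derivatives of $V$ at $\alpha$ of order at most $\kappa$ with error at most*

$$N^{-1/2+\eta},$$

*with probability at least $1-N^{-2}$, for all large $N$. Under (3), the tuning depends only on $\kappa$, $\eta$ and an upper bound on $\nu$. For an analytic plant, every sufficiently large $n$ works.*

**Theorem 6** *Let the plant be admissible and $\eta\in(0,1/2)$. Run the construction with $J=1$, any $n\ge n_1$, and $\eta/3$ in place of $\eta$. One on-policy episode gives $\nabla V(\alpha)$ with error at most*

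$$(\sigma+N^{-1/2})N^\eta,$$

*with probability at least $1-N^{-2}$, for all large $N$.*

**Proof of Theorems 5 and 6** Use Theorem 3 and Proposition 4 with $\eta/3$. On the unit ball, $V(\alpha+\varepsilon s)$ differs from its Taylor polynomial of degree $J$ by $O(\varepsilon^{J+1})=O(\delta)$. Interpolation is a fixed linear map, so derivatives of order $k$ have error $O(\varepsilon^{-k}N^{\eta/3}\delta)$.

For probing, choose $J\ge\kappa$ with $\kappa/(2J+2)\le\eta/2$. The error is $O(N^{5\eta/6}\ell)$. On-policy, it is $O(N^{\eta/3}(\ell+\sigma))$. ■

By the Borel–Cantelli lemma, these bounds hold almost surely for all large $N$. By Proposition 2, an upper bound on the hidden dimension suffices to tune the method for a generic plant.

### 3.3 Plants Controllable through Lie Brackets

A nonholonomic plant may violate (3) and still satisfy the nonlinear rank conditions, of the type studied by Hermann and Krener (1977). One episode again suffices, although our rate is slower. Write $L_i^{(k)}(t)=\partial_t^kb_i(t,\cdot)\cdot\nabla_\xi$.

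**Proposition 7** *Suppose that, for every $t$, the fields $L_i^{(k)}(t)$ and their iterated brackets span $\mathbb R^d$ at $\xi=0$. Suppose also that the rows of the matrices $\nabla_\xi L_\omega c(t,0)$, over all words, span $\mathbb R^d$. Then for every sufficiently large $n$, one probing episode gives $\nabla V(\alpha)$ with error $O(N^{-1/(8n+12)})$, with probability at least $1-N^{-2}$ for large $N$.*

### 3.4 Illustration on a Target Problem

Munos (2006, Section 4.1) considers a hand moving a mass through a spring. Over a bounded number of steps, the mass stays within $O(N^{-2})$ of a line. The local covariance matrix of the state therefore has an eigenvalue $O(N^{-4})$. His condition (23) requires all eigenvalues to be of larger order, so it fails here.

This example has linear dynamics, a quadratic reward and a Boltzmann policy, and is therefore analytic. Theorems 5 and 6 apply once the reward function is read along the episode. They still apply if the policy sees only the hand, or only the time.

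## 4. Lower Bounds

In this section, $\mu$ is Lebesgue measure and $\pi_\alpha(i)=\alpha_i$ for $i\ge1$. A *procedure* may choose the actions of its one episode in any adaptive, randomized way.

**Proposition 8** *Let the $\zeta_k$ be standard Gaussian and $\sigma>0$. Consider $q=1$, $\alpha=1/2$, and the admissible plants*

$$f=u-\tfrac12,\qquad x_0=0,\qquad o=x,\qquad r=\theta x,\qquad\theta\in[1,2].$$

*For every $N$ and every procedure, some $\theta$ gives a gradient error of at least $\sigma/(4\sqrt N)$ with probability at least $3/8$. For on-policy procedures, the same holds with $\sigma/4$.*

**Proof** Here $V'(\alpha)=\theta/2$. The Kullback–Leibler divergence between the laws of the data for $\theta$ and $\theta'$ is

$$\frac{(\theta-\theta')^2}{2\sigma^2}\sum_{k<N}\mathbb EX_{t_k}^2 .$$

The sum is at most $N/4$ in general and at most $1/4$ on-policy. Take $\theta=1$, and $\theta'=1+\sigma/\sqrt N$ or $\theta'=1+\sigma$ respectively. The divergence is then at most $1/8$, so the total variation distance is at most $1/4$. Every test between the two plants thus errs with probability at least $3/8$ on one of them. Apply this to the test that picks the nearer gradient. ■

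So the exponent in Theorem 5 is optimal, and probing is necessary at a fixed positive noise level. The next result concerns the hypothesis (3). Call a plant *linear* if $f(t,x,u)=A(t)x+e_u(t)$ and $(r,o)$ is affine in $x$, with smooth coefficients.

**Theorem 9** *For a linear plant and any fixed $\sigma\in[0,1]$, the following are equivalent.*

*(a) Condition (3) holds for some $\nu$.*

*(b) Some procedure estimates $\nabla V(\alpha)$ consistently, in probability, for every linear plant of the same dimensions in a $\mathcal C^\infty$ neighborhood of the given one.*

## 5. Conclusion

For generic smooth plants and for analytic plants, estimating the policy gradient from one episode requires neither the state nor the reward gradient. With noisy rewards, hiding the state does not change the optimal exponent.

The results describe the information contained in an episode. The regressions are large, the threshold on $N$ may be enormous, and we make no claim of practical efficiency. We have not treated finite smoothness or Brownian disturbances, and necessity of the rank conditions is proved only among linear plants.

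## Appendix A. Proof of Proposition 2

Openness follows from continuity of the matrices in (3) and compactness of $[0,1]$.

For density, let $p:[0,1]\to\mathbb R^d$ be smooth and let $P$ be an $\mathbb R^d$-valued polynomial of degree at most $d$. The derivatives of $p+P$ of orders $0,\dots,d$ at time $t$ form a $d\times(d+1)$ matrix. This matrix and $t$ determine $P$ smoothly. Matrices of rank below $d$ form finitely many manifolds of codimension at least 2. Hence the polynomials for which the rank drops at some $t$ form a null set, and arbitrarily small $P$ give full rank everywhere.

Apply this to $b_1(t,0)$ and to the reward row of $\nabla_\xi c(t,0)$, obtaining $P$ and $\tilde P$. Add $(\mathbf 1\{u=1\}-\pi_\alpha(1|t,o))\Phi P$ to $f$, and add $\tilde P^\top\Phi^{-1}(x-x_t^\alpha)$ to $r$, both cut off far from the trajectory. This leaves $f_\alpha$ unchanged and produces the required perturbations. Now use (5). ■

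## Appendix B. Proof of Theorem 3

### B.1 Two Consequences of Admissibility

For $j\le J$, let $\mathcal U_j$ be the span of the linear functionals

$$\gamma\mapsto[L_{i_l}(s_l)\cdots L_{i_1}(s_1)\gamma](0),\qquad 0\le l\le j,\quad s\in[0,1]^l,$$

acting on smooth functions $\gamma(\xi)$. They involve only derivatives of order at most $j$ at 0, so $\mathcal U_j$ has finite dimension. Let $|\gamma|_j$ be the largest absolute value that a fixed basis of $\mathcal U_j$ takes on $\gamma$.

Let $\mathcal Q_l(t)$ be the set of products $L_{i_l}^{(k_l)}(t)\cdots L_{i_1}^{(k_1)}(t)$ with $l+k_1+\dots+k_l\le n$. For $l=0$ it contains only the identity. Finally, define the exact counterparts of $\hat Z$ and $\hat Z^i$:

$$Z(t,\xi)=\big(\varepsilon^{j(\omega)}L_\omega c(t,\xi)\big)_{\omega\in\mathcal W_n},\qquad Z^i(t,\xi)=\big(\varepsilon^{j(\omega i)}L_{\omega i}c(t,\xi)\big)_{\omega\in\mathcal W_n}.$$

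**Lemma 10** *For an admissible plant there is $n_J$, equal to $\nu J$ under (3), such that the following hold for $n\ge n_J$.*

*(a) For all $t$, $\gamma$ and $j\le J$,*
$$|\gamma|_j\le C\max\{|Q\gamma(0)|:\ Q\in\mathcal Q_l(t),\ l\le j\}.$$

*(b) There are smooth maps $G_i$ such that, for $|\xi|=O(\varepsilon)$,*
$$Z^i(t,\xi)=G_i(t,Z(t,\xi))+O(\varepsilon^{J+1}).$$
*On bounded sets, $G_i$ and each of its derivatives are bounded uniformly in $\varepsilon$.*

**Proof** (a) The functionals $\gamma\mapsto Q\gamma(0)$ lie in $\mathcal U_j$, being derivatives of $\mathcal U_j$-valued functions of $s$. By continuity and compactness, it suffices to show that they span $\mathcal U_j$ at every $t$.

Under (3), formula (5) shows that the fields $L_i^{(k)}(t)$ with $k<\nu$ span $\mathbb R^d$ at 0. By induction on $j$, their products of at most $j$ factors span all derivatives of order at most $j$ at 0.

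In the analytic case, first allow all orders $k_1,\dots,k_l$. If all these functionals annihilate $\gamma$, then each analytic function $s\mapsto[L_{i_l}(s_l)\cdots L_{i_1}(s_1)\gamma](0)$ has zero Taylor series at $(t,\dots,t)$. It therefore vanishes identically, so the functionals span $\mathcal U_j$. Finitely many of them suffice at $t$, and they continue to span at nearby times. Compactness gives a common $n$.

(b) Under (3), the subvector $\Theta=(L_0^kc)_{k<\nu}$ of $Z$ has an injective differential in $\xi$ at 0, by (5). Let $\Lambda(t)$ be the pseudo-inverse of this differential. The map $\xi\mapsto\Lambda(t)(\Theta(t,\xi)-\Theta(t,0))$ has differential the identity at 0, so it is invertible near 0, smoothly and uniformly in $t$. Thus $\xi=\Xi(t,\Theta(t,\xi))$ near 0 for a smooth $\Xi$, which we extend by a cutoff. Composing $Z^i$ with $\Xi$ gives $G_i$.

In the analytic case, fix $\mathbf i$ of length $j\le J$. Take the components of all $\xi$-derivatives of $K^c_{\mathbf i}$ of order at most $J$ at $\xi=0$. They span a finite-dimensional space $\mathcal K$ of analytic functions of $(t,s)$. As in (a), there is $n'$ such that, for every $a$, the Taylor coefficients of order at most $n'$ at $(a,\dots,a)$ determine an element of $\mathcal K$. Using a pseudo-inverse, every other Taylor coefficient is a linear combination of these on $\mathcal K$, with weights smooth in $a$.

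Now let $\omega$ have nonzero letters $\mathbf i$. By (7), $L_\omega c(a,\xi)$ equals, up to $O(|\xi|^{J+1})$, such a combination of the $L_{\omega'}c(a,\xi)$ with $j(\omega')=j$ and $|\omega'|\le n'+J$. Multiply by $\varepsilon^j$, and take $n\ge n'+J$ for all $\mathbf i$. This defines the entries of $G_i$ with at most $J$ nonzero letters, as linear functions of $z$. The other entries of $Z^i$ are $O(\varepsilon^{J+1})$, and there we set $G_i=0$. ■

### B.2 From the Recorded Trajectory to Other Trajectories

**Lemma 11** *Consider a $\delta$-record of an admissible plant, with $n\ge n_J$. Let $\|\rho\|_{\mathcal C^{D+1}}\le CM$ and $e\ge M\delta$. Suppose that at some time $t$,*

$$\varepsilon^{j(\omega)}|L_\omega\rho(t,\xi_t)|\le e\qquad\text{for all }\omega\in\mathcal W_n .$$

*Then, for large $N$, every solution $\xi'$ of (4) with input $O(\varepsilon)$ satisfies $|\rho(t,\xi'_t)|\le Ce$.*

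**Proof** Put $\gamma=\rho(t,\cdot)$, $\Gamma_j=\varepsilon^j|\gamma|_j$ and $\Gamma=\sum_{j\le J}\Gamma_j$. Let $Q\in\mathcal Q_l(t)$ with $l\le J$. Since $L_i^{(k+1)}=[L_0,L_i^{(k)}]$, the operator $Q$ is an integer combination of the $L_\omega$ with $|\omega|\le n$ and $j(\omega)=l$. Hence $\varepsilon^l|Q\gamma(\xi_t)|\le Ce$.

Apply (A1) to $Q\gamma$ with $a=0$. By (A2), with an integration by parts in its second alternative, the term of order $k\ge1$ is at most $C\varepsilon^k$ times the $\mathcal C^1$ norm of its kernel in $s$. When $l+k\le J$, this kernel and its first derivatives are bounded families of elements of $\mathcal U_{l+k}$ applied to $\gamma$. The norm is then at most $C|\gamma|_{l+k}$. When $l+k>J$, the norm is $O(M)$ and $\varepsilon^{l+k}\le\delta$. Therefore

$$\varepsilon^l|Q\gamma(0)|\le C\Big(e+\sum_{l<k\le J}\Gamma_k\Big).$$

Insert this into Lemma 10(a). The terms with $l<j$ gain a factor $\varepsilon$, so

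$$\Gamma_j\le C\Big(e+\sum_{j<k\le J}\Gamma_k+\varepsilon\Gamma\Big).$$

Downward induction from $j=J$ gives $\Gamma\le C(e+\varepsilon\Gamma)$. Since $\varepsilon\to0$, we get $\Gamma\le Ce$. Finally, (6) applied to $\xi'$ with $a=0$ gives $|\gamma(\xi'_t)|\le C\Gamma+CM\varepsilon^{J+1}\le Ce$. ■

### B.3 Error of the Simulator

In (A1), replace each kernel of order $j$ by its Taylor polynomial of degree $D-j$ in the gaps. For $a,t$ in one block, this costs $O(h^{D+1}\|\rho\|_{\mathcal C^{D+1}})$. By (7) and $h^D\le\delta$,

$$\rho(t,\xi_t)=\sum_{\omega\in\mathcal W_D}L_\omega\rho(a,\xi_a)E_\omega(a,t)+O\big(\delta\|\rho\|_{\mathcal C^{D+1}}\big).\tag{9}$$

*Step 1.* Take $\rho=c$. By (A4), the coefficients $L_\omega c(a,\xi_a)$ have residual $O(\delta)$ in the first regression, and hence so does the minimizer. Apply (A3) to the difference of the two coefficient vectors:

$$|\hat Z(a)-Z(a,\xi_a)|+|\hat Z^i(a)-Z^i(a,\xi_a)|\le Ce_1,\qquad e_1=\delta h^{-n-4}.\tag{10}$$

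This also holds for the entries set to zero, whose true values are $O(\varepsilon^{J+1})$. Our parameters give $e_1\le h$ for large $N$.

*Step 2.* Fix a block $I$. Since $\xi$ is Lipschitz, (10) gives $\hat Z(t)-\hat Z(t_I)=O(h)$ on $I$. The Taylor polynomial of $G_i$ of degree $D$ at $(t_I,\hat Z(t_I))$ has bounded coefficients, so it is feasible in the second regression for large $N$. By Lemma 10(b) and (10), its residual is $O(e_1)$. The residual of $\hat G_i$ is no larger.

With $\hat G_i$ the polynomial of this block, define

$$\rho_i(t,\xi)=\hat G_i(t,Z(t,\xi))-Z^i(t,\xi).$$

Then $\|\rho_i\|_{\mathcal C^{D+1}}\le CM$, and (10) gives $\|\rho_i(\cdot,\xi_\cdot)\|_I\le CMe_1$. Formula (9) holds for all smooth functions at once, so it applies to the data-dependent $\rho_i$. Together with (A3), it gives

$$\varepsilon^{j(\omega)}|L_\omega\rho_i(t,\xi_t)|\le Ce_2,\qquad e_2=M\delta h^{-2n-7},\tag{11}$$

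for $t\in I$ and $\omega\in\mathcal W_n$.

*Step 3.* Let $|\beta-\alpha|\le\varepsilon$. The trajectory $x^\beta$ corresponds to a solution $\xi'$ of (4) with input $v'_i=(\pi_\beta-\pi_\alpha)(i|t,o(t,x_t^\beta))=O(\varepsilon)$. By the chain rule, $z'_t=Z(t,\xi'_t)$ satisfies

$$\dot z'_t=Z^0(t,\xi'_t)+\sum_{i\ge1}\varepsilon^{-1}v'_i(t)Z^i(t,\xi'_t).$$

By (11) and Lemma 11, $|\rho_i(t,\xi'_t)|\le Ce_2$. Thus $z'$ solves (8) with a defect $O(e_2)$ and an initial error $O(e_1)$. Within distance 1 of $z'$, the right side of (8) is $CM$-Lipschitz. As long as $z$ stays in this region, Gronwall's inequality gives

$$|z_t-z'_t|\le C\exp(CM)\,M\delta h^{-2n-7}\le N^\eta\delta$$

for large $N$, because $h^{-2n-7}=O(N^{\eta/2})$ and $\exp(CM)=N^{o(1)}$. This bound tends to zero, so $z$ stays in the region up to time 1. The reward entry of $z'_t$ is $r(t,x_t^\beta)$, and integration against $\mu$ completes the proof. ■

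## Appendix C. Proof of Proposition 4

### C.1 Expansion, Size and Accuracy

On step $k$, let $\tilde u_i$ be $\mathbf 1\{u_k=i\}$ minus its conditional probability. The actual path solves (4) with input $\mathbf 1\{u_k=i\}-\pi_\alpha(i|t,o(t,X_t))$, so it is Lipschitz. On-policy, this input is $\tilde u_i+O(1/N)$. With probing, the step average of $v_i$ is added to it.

For predictable weights $|H_k|\le H$, the maximal Azuma–Hoeffding inequality gives

$$\max_{k'\le N}\Big|\frac1N\sum_{k<k'}H_k\tilde u_i(t_k)\Big|\le CH\ell\tag{12}$$

with probability at least $1-N^{-3}$. The same bound holds for the $\zeta_k$. We use it a bounded number of times. Freezing a Lipschitz integrand at the grid points costs $O(1/N)$. In particular, the primitive of $Y-c(\cdot,\xi_\cdot)$ is $O(1/N+\sigma\ell)$, which proves (A4) in both cases.

*Probing.* With $H_k=b_i(t_k,\xi_{t_k})$, we get, uniformly in $a$ and $t$,

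$$\xi_t-\xi_a=\sum_i\int_a^tv_i(s)b_i(s,\xi_s)\,ds+O(\ell).$$

By Gronwall's inequality, $\xi$ is within $O(\ell)$ of the exact solution through $(a,\xi_a)$ with input $v$. Formula (6) for that solution gives (A1). Since $\ell\le\varepsilon$, (A2) also follows.

*On-policy.* Here $v=\tilde u$. The weights $1$ and $b_i(t_k,\xi_{t_k})$ give (A2). Next use

$$H_k=\big(b_i(t_k,\xi_{t_k})-b_i(t_k,0)\big)\mathbf 1\{|\xi_{t_k}|\le C\ell\}=O(\ell).$$

This gives $\xi_t=\sum_i\int_0^tb_i(s,0)v_i(s)\,ds+O(\ell^2)$. By Taylor's formula,

$$\rho(t,\xi_t)-\rho(t,\xi_a)=\sum_i\int_a^tK_i^\rho(t,s;0)v_i(s)\,ds+O(\ell^2\|\rho\|_{\mathcal C^2}).$$

Replacing 0 by $\xi_a$ changes the kernel by $O(\ell\|\rho\|_{\mathcal C^2})$ in $\mathcal C^1$ as a function of $s$. After integration by parts, it changes the integral by $O(\ell^2\|\rho\|_{\mathcal C^2})$. This proves (A1).

### C.2 Excitation by the Probe

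Let $E^w_\omega$ be the iterated integrals of $w$. We claim that, for each $a\in[0,1]$, the functions $E^w_\omega(a,\cdot)$ are linearly independent on $[0,1]$.

Suppose a finite combination $\sum\theta_\omega E^w_\omega(a,\cdot)$ vanishes. Evaluation at $a$ gives $\theta_\emptyset=0$. Differentiation gives

$$R_0+\sum_{i\ge1}w_iR_i=0\quad\text{a.e.},\qquad R_i=\sum_\omega\theta_{i\omega}E^w_\omega(a,\cdot).$$

Each $R_i$ is continuous, and only $w_i$ jumps at $\tau_{i,l}$. Hence $R_i(\tau_{i,l})=0$. By density, $R_i=0$ for $i\ge1$, and then $R_0=0$. Induction on the maximal word length proves the claim.

By continuity in $a$ and compactness, for coefficients indexed by $\mathcal W_D$,

$$\max_\omega|\theta_\omega|\le C\Big\|\sum_\omega\theta_\omega E^w_\omega(a,\cdot)\Big\|_{[0,1]}.$$

On a block, $E_\omega$ is $\varepsilon^{j(\omega)}h^{|\omega|}$ times the rescaled $E_\omega^w$, and the norm scales by $h^{3/2}$. This proves (A3) for large $N$.

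### C.3 Excitation by the Policy

The idea is that in every block the random actions imitate the probe on some short run of steps.

Let $P=(P_0,\dots,P_q)$, where $P_0(\tau)$ is a polynomial of degree at most $D$ and each $P_i(\tau,\tau')$, $i\ge1$, has degree at most $D-1$. For a continuous path $W$ in $\mathbb R^q$ starting at 0, put

$$T_WP(\tau)=P_0(\tau)+\sum_{i\ge1}\int_0^\tau P_i(\tau,\tau')\,dW_i(\tau').$$

The integral is defined by parts, so $T_W$ is continuous in $W$ for the supremum norm. For $W^*(\tau)=\int_0^\tau w$, the map $T_{W^*}$ is injective by C.2 and (7). Hence there is an open ball $\mathcal B$ about $W^*$ on which

$$\|P\|_\infty\le C\|T_WP\|_{[0,1]}.\tag{13}$$

Each block contains at least $(\log N)^2-2$ disjoint runs of $\lfloor Nh/(\log N)^2\rfloor$ full steps. Let $\lambda$ be their duration. Call a run starting at $s_0$ *good* if the path

$$W(\tau)=\sqrt{N/\lambda}\int_{s_0}^{s_0+\lambda\tau}v(s)\,ds$$

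lies in $\mathcal B$.

For large $N$, each run is good with conditional probability at least some $p_*>0$, whatever the past. To see this, suppose the conditional probability tends to zero along a sequence of runs and histories with $N\to\infty$. Pass to a subsequence on which the initial action probabilities converge to $(p_0,p)$. All entries of this limit are positive, and within a run the probabilities vary by $O(\lambda)$.

The martingale central limit theorem states that martingales whose jumps tend uniformly to zero, and whose predictable covariations tend to $\tau\Sigma$, converge weakly to Brownian motion with covariance $\Sigma$ (Ethier and Kurtz, 1986, Theorem 7.1.4). Here $W$ linearly interpolates such a martingale, with $\Sigma=\operatorname{diag}(p)-pp^\top$. This matrix is nonsingular, so the limit gives positive mass to the open set $\mathcal B$. That is a contradiction.

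Consequently every block has a good run, except with probability at most $N(1-p_*)^{(\log N)^2-2}$. Work on this event, and fix a block $I$ and $a\in I$. Since $J=1$, formula (7) lets us write

$$y(t):=\sum_\omega\theta_\omega E_\omega(a,t)=P_0(t)+\sum_{i\ge1}\int_a^tP_i(t,s)v_i(s)\,ds .$$

On a good run $I'\subset I$, the integral from $a$ to $s_0$ is a polynomial in $t$. Rescaling and (13) therefore give, for $i\ge1$,

$$\sqrt{\lambda/N}\,\sup_{I'\times I'}|P_i|\le C\lambda^{-3/2}\|y\|_I .$$

Extending a polynomial from $I'\times I'$ to $I\times I$ increases its supremum by a factor of at most $C(h/\lambda)^D$. Hence

$$\varepsilon\sup_{I\times I}|P_i|\le(\log N)^Ch^{-2}\|y\|_I .$$

Integration by parts, (A2) and Markov's polynomial inequality bound each integral in $y$ by $C\varepsilon\sup_{I\times I}|P_i|$. Also $\sup_I|P_0|\le Ch^{-3/2}\|P_0\|_I$. The triangle inequality then gives $\sup_I|P_0|\le(\log N)^Ch^{-2}\|y\|_I$.

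Each $\theta_\omega$ is a derivative of order at most $|\omega|$, in the gap variables, of $P_0$ or of some $P_i$. A last use of Markov's inequality gives

$$\varepsilon^{j(\omega)}|\theta_\omega|\le(\log N)^Ch^{-|\omega|-2}\|y\|_I .$$

Since $h(\log N)^C\to0$, this proves (A3). ■

## Appendix D. Proof of Proposition 7

Each bracket is a combination of operators $L_\omega$. By compactness, for large $n$, words of length at most $n$ suffice for both spanning conditions at all times.

Probe with $J=2n+2$ and $\eta=1/(8n+12)$, so that $\varepsilon=N^{-2\eta}$ and $\delta=M\varepsilon^{2n+3}$. Here $J>n$, which is harmless: Proposition 4 and (9) need only $J\le D$. Run the construction with the powers of $\varepsilon$ deleted from $\hat Z$, $\hat Z^i$ and (8), and delete them from $Z$ and $Z^i$ too.

Now $Z(t,\cdot)$ is an immersion at 0, so the inverse function argument of Lemma 10(b) applies. Step 1 of B.3 holds with $e_1=\delta\varepsilon^{-n-1}h^{-n-4}$, which is at most $h$ for large $N$. Step 2 then gives

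$$|L_\omega\rho_i(t,\xi_t)|\le CMe_1\varepsilon^{-n}h^{-n-3}=CM^2\varepsilon^2h^{-2n-7},\qquad|\omega|\le n .$$

The brackets span $\mathbb R^d$ uniformly near 0, so $\rho_i$ and $\nabla_\xi\rho_i$ obey this bound at $\xi_t$. Since $\xi'_t-\xi_t=O(\varepsilon)$, Taylor's formula gives the same bound for $\rho_i(t,\xi'_t)$. The Gronwall argument of Step 3 yields $|\hat V(\beta)-V(\beta)|\le N^\eta\varepsilon^2$ for $|\beta-\alpha|\le\varepsilon$. Forward differences with step $\varepsilon$ have error $O(N^\eta\varepsilon)=O(N^{-\eta})$. ■

## Appendix E. Proof of Theorem 9

Condition (3) with a given $\nu$ is open, so Theorem 5 shows that (a) implies (b).

Suppose (a) fails. Use the coordinates $\xi$ of the given plant, which are affine in $x$, and keep them fixed. The plant reads

$$\dot\xi=b(t)v(t),\qquad (r,o)=y_0(t)+c(t)\xi,\qquad v_i=\mathbf 1\{u=i\}-\alpha_i .$$

Write $c^r$ for the reward row of the matrix $c$. By (5) and compactness, there are a time $t_*$ and a unit vector $\lambda$ such that either $\lambda^\top b$ or $c\lambda$ vanishes to infinite order at $t_*$.

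Cutting off this function in a shrinking neighborhood of $t_*$ is an arbitrarily small $\mathcal C^\infty$ perturbation. We may thus assume that it vanishes on an interval $[s_1,s_2]\subset(0,1)$. Let $\chi$ be a smooth step that equals 0 up to $s_1$ and 1 from $s_2$ on. Further small perturbations outside $[s_1,s_2]$ ensure that

$$\kappa_1=\int_0^{s_1}\lambda^\top b_1\,dt\ne0,\qquad\kappa_2=\int_0^1\chi\,c^r\lambda\,dt\ne0 .$$

We now build a family indexed by $(\theta_0,\theta_1)\in[-\varrho,\varrho]^2$, with $\varrho$ small enough for it to lie in the given neighborhood.

*If $\lambda^\top b=0$ on $[s_1,s_2]$,* add to the dynamics the term

$$\dot\chi\,\frac{\theta_0+\theta_1\lambda^\top\xi}{1+\theta_1\chi}\,\lambda,$$

and put $S=\lambda^\top\xi_{s_1}$. Substitution shows that, for any input, this adds $\chi(t)(\theta_0+\theta_1S)\lambda$ to the state. It changes $\partial_{\alpha_1}V$ by $\theta_1\kappa_1\kappa_2$.

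*If $c\lambda=0$ on $[s_1,s_2]$,* add instead $\dot\chi\,(\theta_0+\theta_1v_1)\lambda$, and put $S=\int\dot\chi\,v_1\,dt$. The change of state is invisible up to $s_2$ and equals $(\theta_0+\theta_1S)\lambda$ afterwards. It changes $\partial_{\alpha_1}V$ by $\theta_1\kappa_2$.

In both cases the plants are linear, and the output changes by exactly $\chi(t)(\theta_0+\theta_1S)c(t)\lambda$. A consistent gradient estimate would give a consistent estimate $\hat\theta_1$ of $\theta_1$.

Condition on the noise and on the procedure's internal randomness. The number $S$ is determined by actions chosen before any output depends on $\theta$. So $S$ does not depend on $\theta$, and $|S|\le C$. The whole record, and hence $\hat\theta_1$, is then a function of $\theta_0+\theta_1S$.

The change of variables $(\theta_0,\theta_1)\mapsto(\theta_0+\theta_1S,\theta_1)$ preserves area. Hence the part of the square where $|\hat\theta_1-\theta_1|\le e$ has area at most $4e\varrho(1+C)$. Take $e=\varrho/(2+2C)$ and draw $\theta$ uniformly from the square. Then

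$$\mathbb P(|\hat\theta_1-\theta_1|\le e)\le\tfrac12\qquad\text{for every }N .$$

Consistency at every $\theta$ would make this probability tend to 1, by dominated convergence. So (b) fails. ■

## References

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bulletin de la Société Mathématique de France*, 109:3–40, 1981.

R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 22:728–740, 1977.

M. Hernandez, X. Qing, M. Zhou, and Y. Zhu. Continuous-time policy gradient from discrete data: Convergence analysis and model-free algorithms. arXiv:2610.28580, 2026.

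Y. Jia and X. Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: Theory and algorithms. *Journal of Machine Learning Research*, 23, 2022.

R. Johari, T. Peng, and W. Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308, 2025.

C. Lesiak and A. J. Krener. The existence and uniqueness of Volterra series for nonlinear systems. *IEEE Transactions on Automatic Control*, 23:1090–1095, 1978.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. *Advances in Neural Information Processing Systems*, 14, 2001.

R. Munos. Policy gradient in continuous time. *Journal of Machine Learning Research*, 7:771–791, 2006.

D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.

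L. M. Silverman. Realization of linear dynamical systems. *IEEE Transactions on Automatic Control*, 16:554–567, 1971.

L. M. Silverman and H. E. Meadows. Controllability and observability in time-variable linear systems. *SIAM Journal on Control*, 5:64–73, 1967.

J. Sjöberg, F. De Bruyne, M. Agarwal, B. D. O. Anderson, M. Gevers, F. J. Kraus, and N. Linard. Iterative controller optimization for nonlinear systems. *Control Engineering Practice*, 11, 2003.

E. D. Sontag and Y. Wang. Uniformly universal inputs. In *Analysis and Design of Nonlinear Control Systems*. Springer, 2008.

H. J. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393, 1979.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
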